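# Levitin-Polyak Well-Posedness and the Query Complexity of Vector Quasivariational Inequality Problems with Functional Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in fixed dimension $n$ and up to constant factors, how many evaluations of the data are needed in the worst case to solve a vector quasivariational inequality to accuracy $\epsilon$. The domain is compact and convex, and the data are of class $C^{s-1,1}$. There are $k$ moving convex constraints with a uniform Slater condition. The criteria have affine rank at least $\rho$, uniformly near the solutions, and well-posedness is quantified by an error bound of order $p$. No monotonicity is assumed. Put $q=\max\{1,\rho+1-k\}$. For $q<n$ and $p>s$, the answer is $\epsilon^{-\alpha}$ with $\alpha=\min\{(n-q)/s,\ n/s-n/p\}$. In the remaining cases it is logarithmic, doubly logarithmic, or bounded. The upper bounds are deterministic and hold for every ordering cone with nonempty interior. The matching lower bounds hold for randomized methods, on a cube with the componentwise order, when the constants defining the class are not too restrictive.

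## 1. Introduction

When the strategies open to a player depend on the choices of the other players, the optimality conditions of the game form a quasivariational inequality [1, 2]. When decisions are judged by several criteria, one obtains a vector inequality in the sense of Giannessi [3]. Convergence results for numerical methods usually need monotonicity, nonsingularity, or similar structure (see, e.g., [4]). It is natural to ask what can be computed without such structure.

The problem studied here is the following. Let $X_1\subset\mathbb R^n$ be compact and convex with nonempty interior. Let $Y$ be a locally convex space, and let $C\subsetneq Y$ be a closed convex cone with nonempty interior. Let $F:X_1\to L(\mathbb R^n,Y)$. Let $g_1,\dots,g_k$ be continuous real functions of $(x,y)$ that are convex and differentiable in $y$, and put

$$S(x)=\{y\in X_1: g_j(x,y)\le0,\ j=1,\dots,k\}. \tag{1.1}$$

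Constraints that do not depend on $x$ can be included in $X_1$, and $k=0$ is allowed. We seek

$$\bar x\in S(\bar x)\quad\text{such that}\quad \langle F(\bar x),y-\bar x\rangle\notin-\operatorname{int}C,\quad\forall y\in S(\bar x). \tag{VQVI}$$

The solution set is denoted by $\bar X$.

Well-posedness in the sense of Tikhonov [5] and of Levitin and Polyak [6] (LP in short) guarantees that approximate solutions approach true ones. Functional constraints were treated in [7]. Zhang, Jiang, and Huang [8] extended the theory to vector quasivariational inequalities and characterized LP well-posedness through the growth of the Auslender gap function. The motivation for this theory is numerical. However, it does not say how expensive an approximate solution is, or whether well-posedness makes it cheaper.

For Lipschitz Brouwer maps in fixed dimension $n\ge2$, the cost is known to be of order $\epsilon^{-(n-1)}$. This is due to Hirsch, Papadimitriou, and Vavasis [9], Chen and Deng [10], and, for randomized methods, Chen and Teng [11]; see also [12]. Hardness in high dimension was studied in [13, 14], and PPAD-completeness of quasivariational inequalities was proved in [15]. Nearly optimal rates for smooth monotone problems are given in [16]. To our knowledge, the dependence of the cost on the criteria, the moving constraints, and the order of well-posedness has not been determined.

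Theorem 3.1 determines this dependence for the class described in the abstract and defined precisely in Assumption 1. Three consequences are worth noting.

1. Independent criteria make the problem easier. Each unit of rank beyond $k$ lowers the exponent $(n-q)/s$ by $1/s$. With $n$ uniformly affinely independent criteria and no moving constraint, $O(\log(1/\epsilon))$ queries suffice.
2. In the worst case, each moving constraint cancels one criterion, until the exponent of the scalar problem is reached.
3. For $q<n$, an error bound of order $p$ lowers the order of the worst-case cost if and only if $p<ns/q$.

The main device is a scalarization with piecewise constant weights in general position. It forces the zeros of the scalarized problem onto a known polyhedral set of codimension $\rho$. Selections in general position were used by Saint Raymond [17] and by Dzedzej and Gelman [18] to bound the dimension of fixed point sets. Bisection by topological degree is classical [10, 12], and search on shrinking balls is standard in global optimization [19]. The polynomial lower bound uses the theorem of [11].

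Section 2 defines the class of problems and the model of computation. Section 3 proves the bounds and then examines uniquely solvable problems and side constraints.

## 2. Definitions and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $d_Z$ for the distance to a set $Z$. Fix $e\in\operatorname{int}C$. The set $C^{*0}=\{\lambda\in C^*:\lambda(e)=1\}$ is convex and weak\* compact. For $\lambda\in C^{*0}$, let $F_\lambda(x)\in\mathbb R^n$ be the vector representing $\lambda\circ F(x)$, and put

$$W(x)=\{F_\lambda(x):\lambda\in C^{*0}\}. \tag{2.1}$$

This is a compact convex set. For $C=\mathbb R^m_+$ and $e=(1,\dots,1)$, it is the convex hull of the $m$ criteria.

Let $c_j(x)=g_j(x,x)$ and $c_+(x)=\max\{0,c_1(x),\dots,c_k(x)\}$. Let $A(x)$ be the matrix with columns $\nabla_yg_j(x,x)$. The Auslender gap function and the residual are

$$f(x)=\sup_{y\in S(x)}\min_{w\in W(x)}\langle w,x-y\rangle,\qquad R(x)=\max\{f(x),c_+(x)\}. \tag{2.2}$$

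**Definition 2.1.** A point $x\in X_1$ is an *$\epsilon$-solution* if $R(x)\le\epsilon$. Equivalently, $g_j(x,x)\le\epsilon$ for all $j$, and

$$\langle F(x),y-x\rangle+\epsilon e\notin-\operatorname{int}C,\quad\forall y\in S(x). \tag{2.3}$$

In particular, $R$ vanishes exactly on $\bar X$. The terms of a generalized type I LP approximating solution sequence in [8] satisfy (2.3) and $x\in S(x)$. Here the inclusion is also relaxed by $\epsilon$. For $k=0$, the two notions agree.

Fix integers $s\ge1$ and $0\le\rho\le n$, an exponent $p\in[1,\infty]$, and constants $M,\sigma,\kappa>0$.

**Assumption 1.**

(i) The maps $F_\lambda$ $(\lambda\in C^{*0})$, $c$, and $A$, together with their partial derivatives of order less than $s$, are bounded by $M$ and $M$-Lipschitz on $X_1$.

(ii) For every $x\in X_1$, there is $\hat y\in X_1$ with $g_j(x,\hat y)\le-\sigma$ for all $j$.

(iii) If $R(x)\le\sigma$, then $W(x)$ contains a $\rho$-dimensional ball of radius $\sigma$.

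(iv) If $p<\infty$, then $d_{\bar X}(x)\le\kappa R(x)^{1/p}$ for all $x\in X_1$.

**Definition 2.2.** Let $\mathcal P$ be the class of problems satisfying Assumption 1, with $X_1,Y,C,e,k$ and all the constants fixed. A *query* at $x\in X_1$ returns $F(x)$, $c(x)$, and $A(x)$. A method chooses its queries adaptively, and other computations are free. It *solves $\mathcal P$ with $T$ queries* if, on every problem in $\mathcal P$, it makes at most $T$ queries and returns an $\epsilon$-solution. A randomized method must succeed with probability at least $2/3$.

Constants implicit in $O$ and $\Omega$ depend only on $\mathcal P$. Throughout, $\epsilon$ is sufficiently small.

**Remark 2.3.** Under (i) and (ii), the map $S$ is lower semicontinuous, and hence so is $R$. Since $X_1$ is compact, $R(x_j)\to0$ implies that all cluster points of $\{x_j\}$ are solutions. Thus qualitative LP well-posedness is automatic, and only its order can affect the cost. Condition (iv) is a power-type version of the growth conditions in [8, Theorems 3.2 and 3.3].

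The same compactness argument shows that (iii) holds for some $\sigma>0$ whenever $W(x)$ has affine dimension at least $\rho$ at every solution. For $\rho=0$, condition (iii) is void.

We next pass to the Karush-Kuhn-Tucker system. Let $D=\operatorname{diam}X_1$, $N=n+k$, and

$$B=1+\frac{MD}{\sigma},\qquad \Delta=\Big\{\mu\in\mathbb R^k_+:\sum_j\mu_j\le B\Big\},\qquad E=X_1\times\Delta .$$

Write $D_E=\operatorname{diam}E$, and define

$$G_\lambda(x,\mu)=\big(F_\lambda(x)+A(x)\mu,\,-c(x)\big),$$

$$r(x)=\min_{\lambda\in C^{*0},\,\mu\in\Delta}\ \max_{(y,\mu')\in E}\big\langle G_\lambda(x,\mu),(x,\mu)-(y,\mu')\big\rangle. \tag{2.4}$$

Let $P$ and $\Pi$ be the projections onto $X_1$ and $E$. For $\zeta=(z,w)\in\mathbb R^n\times\mathbb R^k$, put $x(\zeta)=Pz$. Robinson's normal map [20] is

$$\Phi_\lambda(\zeta)=G_\lambda(\Pi\zeta)+\zeta-\Pi\zeta. \tag{2.5}$$

It is affine in $\lambda$. One query at $x(\zeta)$ determines $\Phi_\lambda(\zeta)$ for all $\lambda$. There are constants $b$ and $M_1\ge\sigma$, depending only on $\mathcal P$, such that $|\Phi_\lambda(\zeta)-\zeta|\le b$ everywhere, $\Phi_\lambda$ is $M_1$-Lipschitz, and $|\Phi_\lambda|\le M_1$ on $[-b-4,b+4]^N$.

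**Lemma 2.4.** *For every problem in $\mathcal P$, we have $R\le r$ on $X_1$ and $r=0$ on $\bar X$. Moreover,*

$$r(x(\zeta))\le D_E|\Phi_\lambda(\zeta)|,\quad\forall\zeta\in\mathbb R^N,\ \lambda\in C^{*0}. \tag{2.6}$$

*Proof.* Let $(\lambda,\mu)$ attain the minimum in (2.4). Maximizing over $\mu'$ gives, for all $y\in X_1$,

$$\langle F_\lambda(x),x-y\rangle-\big\langle\mu,\,c(x)+A(x)^T(y-x)\big\rangle+Bc_+(x)\le r(x).$$

By convexity, $c(x)+A(x)^T(y-x)\le g(x,y)$ componentwise. Hence

$$\langle F_\lambda(x),x-y\rangle+Bc_+(x)\le r(x),\quad\forall y\in S(x). \tag{2.7}$$

This gives $f(x)\le r(x)$. The point $y=x+t(\hat y-x)$ with $t=c_+(x)/(c_+(x)+\sigma)$ belongs to $S(x)$, and $|y-x|\le Dc_+(x)/\sigma$. Substituting it in (2.7) gives $c_+(x)\le r(x)$.

Now let $x\in\bar X$. By the minimax theorem, $x$ minimizes $\langle F_\lambda(x),\cdot\rangle$ over $S(x)$ for some $\lambda$. The Slater condition gives a multiplier $\mu\ge0$ such that $\langle\mu,c(x)\rangle=0$ and $x$ minimizes $\langle F_\lambda(x),\cdot\rangle+\langle\mu,g(x,\cdot)\rangle$ over $X_1$. Comparison with $\hat y$ yields $\sigma\sum_j\mu_j\le MD$, so $\mu\in\Delta$. The first-order condition then gives $r(x)=0$.

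Finally, (2.6) follows from $\langle\zeta-\Pi\zeta,\Pi\zeta-\zeta'\rangle\ge0$ for $\zeta'\in E$. □

Fix a finite set $P_0\subset X_1$ on which no nonzero polynomial of degree less than $s$ vanishes identically.

**Definition 2.5.** Let $0<h\le1$. To *survey* $x\in X_1$ at scale $h$ is to query the points $x+h(y-x)$, $y\in P_0$. The points of $X_1$ within distance $h$ of $x$ are then said to be *covered*. A *model* is any problem in $\mathcal P$ that agrees with all the answers received so far. Objects belonging to a model carry a tilde.

A method can always select a model, because the true problem is one. For a given model, put

$$\Phi^t_\lambda=(1-t)\Phi_\lambda+t\tilde\Phi_\lambda,\qquad0\le t\le1 .$$

**Lemma 2.6.** *There is a constant $M_2$ with the following properties. Fix $h$ and a model, and call a point $x$ covered at scale $h$* certified *if $\tilde r(x)\le M_2h^s$.*

(i) *Every certified point satisfies $R(x)\le2M_2h^s$.*

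(ii) *Every covered solution is certified.*

(iii) *If $x(\zeta)$ is covered and $\Phi^t_\lambda(\zeta)=0$ for some $t,\lambda$, then $x(\zeta)$ is certified.*

*Proof.* Let $x$ be a surveyed point, and let $u$ be a component of $F_\lambda-\tilde F_\lambda$, $c-\tilde c$, or $A-\tilde A$. Let $T_u$ be its Taylor polynomial of degree $s-1$ at $x$. Then $|u(x')-T_u(x')|=O(|x'-x|^s)$ on $X_1$.

Since $u$ vanishes at the queried points, the polynomial $y\mapsto T_u(x+h(y-x))$ is $O(h^s)$ on $P_0$. By equivalence of norms, it is $O(h^s)$ whenever $d_{X_1}(y)\le1$. Thus $u=O(h^s)$ at the covered points. We can therefore choose $M_2$ so that

$$|r(x)-\tilde r(x)|\le M_2h^s,\qquad D_E|\Phi_\lambda(\zeta)-\tilde\Phi_\lambda(\zeta)|\le M_2h^s$$

whenever $x$ and $x(\zeta)$ are covered. Statements (i) and (ii) follow from Lemma 2.4. In (iii), we have $|\tilde\Phi_\lambda(\zeta)|\le|\Phi_\lambda(\zeta)-\tilde\Phi_\lambda(\zeta)|$, and we apply (2.6) to the model. □

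We will use the degree of Cellina and Lasota [21]. It is defined for an upper semicontinuous map with nonempty compact convex values on the closure of a bounded open subset of $\mathbb R^N$, provided that the map has no zero on the boundary. It extends the Brouwer degree, is additive, and is invariant under homotopies of the same kind. A nonzero degree implies the existence of a zero.

## 3. Upper and Lower Bounds for the Query Complexity of (VQVI)

Put

$$q=\max\{1,\rho+1-k\}, \tag{3.1}$$

so that $1\le q\le n+1$. With the convention $1/\infty=0$, define $T(\epsilon)$ by the following table.

| Case | $T(\epsilon)$ |
|---|---|
| $q<n$ and $p>s$ | $\epsilon^{-\alpha}$, where $\alpha=\min\left\{\dfrac{n-q}{s},\ \dfrac ns-\dfrac np\right\}$ |
| $q=n$ and $p>s$, or $q\le n$ and $p=s$ | $\log(1/\epsilon)$ |
| $q\le n$ and $p<s$ | $\log\log(1/\epsilon)$ |
| $q=n+1$ | $1$ |

**Theorem 3.1.** (i) *A deterministic method solves $\mathcal P$ with $O(T(\epsilon))$ queries.*

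(ii) *Let $X_1=[-1,1]^n$, $Y=\mathbb R^{\rho+1}$, $C=\mathbb R^{\rho+1}_+$, $e=(1,\dots,1)$, and $q\le n$. Let $M$, $\kappa$, and $1/\sigma$ be sufficiently large in terms of $n,k,s,p$. Then every randomized method that solves $\mathcal P$ needs $\Omega(T(\epsilon))$ queries. This remains true if a query at $x$ also returns the set $S(x)$ and the germs of $F$, $c$, and $A$ at $x$.*

We begin with the upper bounds. Let $Q=[-b-3,b+3]^N$. Take the standard (Kuhn) triangulation of a cubical grid in $\mathbb R^N$, with simplices of diameter at most $\eta\le1$, and keep the simplices that meet $Q$. The number of neighbours of a vertex is bounded in terms of $N$ alone.

For $\zeta\in Q$, let $I(\zeta)$ be the set of vertices at which the barycentric coordinate of $\zeta$ is largest. Then $I(\zeta')\subset I(\zeta)$ for $\zeta'$ near $\zeta$. Put

$$\Sigma=\{\zeta\in Q: I(\zeta)\text{ has at least }\rho+1\text{ elements}\}. \tag{3.2}$$

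Within a simplex, equality of $\rho+1$ barycentric coordinates imposes $\rho$ independent affine conditions. Hence $\Sigma$ is a finite union of polytopes of dimension at most $N-\rho$.

Given a weight $\lambda_v\in C^{*0}$ for each vertex $v$, and given a model, define

$$\mathcal G_t(\zeta)=\operatorname{conv}\{\Phi^t_{\lambda_v}(\zeta):v\in I(\zeta)\}. \tag{3.3}$$

This map is upper semicontinuous in $(t,\zeta)$. The map $\mathcal G_0$ belongs to the true problem, and $\mathcal G_1$ belongs to the model. If $0\in\mathcal G_t(\zeta)$, then $\Phi^t_\lambda(\zeta)=0$ for a convex combination $\lambda$ of the weights. In particular, $|\zeta|\le b$.

**Lemma 3.2.** *There is $\eta>0$, depending only on $\mathcal P$, with the following property. After querying $x(v)$ at all vertices $v$, one can choose the weights so that all zeros of $\mathcal G_t$ lie in $\Sigma$, for every subsequent model and every $t\in[0,1]$.*

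*Proof.* For $\rho=0$ there is nothing to prove, so let $\rho\ge1$. Process the vertices in a fixed order, and write $\xi_v=\Phi_{\lambda_v}(v)$. Call $v$ *good* if $W(x(v))$ contains a $\rho$-dimensional ball of radius $\sigma$. The query at $x(v)$ decides this.

If $v$ is not good, choose $\lambda_v$ arbitrarily. If $v$ is good, choose $\lambda_v$ so that

$$\operatorname{dist}\big(\xi_v,\operatorname{span}\{\xi_u:u\in J\}\big)\ge\gamma_0 \tag{3.4}$$

for every set $J$, possibly empty, of at most $\rho-1$ earlier neighbours of $v$.

This is possible for some $\gamma_0\in(0,\sigma]$ depending only on $N$ and $\sigma$. Indeed, $\{\Phi_\lambda(v):\lambda\in C^{*0}\}$ contains a $\rho$-dimensional ball of radius $\sigma$. For each $J$, there is a unit vector parallel to this ball and orthogonal to the span in (3.4). The points of the ball that violate (3.4) therefore lie in a slab of width $2\gamma_0$. The number of slabs is bounded in terms of $N$. By comparison of volumes, they do not cover the ball when $\gamma_0$ is small.

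Put $\gamma_1=\gamma_0^\rho/(\rho M_1^{\rho-1})$. Choose $\eta$ so that

$$M_1\eta<\gamma_1,\qquad D_EM_1\eta\le\sigma. \tag{3.5}$$

Suppose that $0\in\mathcal G_t(\zeta)$ and that $I=I(\zeta)$ has $j\le\rho$ elements. Write $0=\sum_{v\in I}\theta_v\Phi^t_{\lambda_v}(\zeta)$ as a convex combination, and let $\lambda=\sum_v\theta_v\lambda_v$.

At every vertex, $\Phi^t$ agrees with $\Phi$. Hence $|\Phi_\lambda(u)|\le M_1\eta$ for $u\in I$. By Lemma 2.4 and (3.5), $R(x(u))\le\sigma$. Assumption 1(iii) shows that all vertices in $I$ are good. They lie in one simplex, so by (3.4) the vectors $\xi_v$, $v\in I$, span a parallelepiped of $j$-dimensional volume at least $\gamma_0^j$.

Choose $u\in I$ with $\theta_u\ge1/j$. Replacing $\xi_u$ by $\sum_v\theta_v\xi_v$ multiplies this volume by $\theta_u$. Since $|\xi_v|\le M_1$, we obtain

$$\Big|\sum_{v\in I}\theta_v\xi_v\Big|\ge\frac{\gamma_0^j}{jM_1^{j-1}}\ge\gamma_1 .$$

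On the other hand, $|\xi_v-\Phi^t_{\lambda_v}(\zeta)|\le M_1\eta$ for $v\in I$. The left side is thus at most $M_1\eta$, contradicting (3.5). □

**Proposition 3.3.** *Every problem in $\mathcal P$ has a solution. Without using Assumption 1(iv), an $\epsilon$-solution can be found deterministically with $O(\epsilon^{-(n-q)/s})$ queries if $q<n$, with $O(\log(1/\epsilon))$ queries if $q=n$, and with $O(1)$ queries if $q=n+1$.*

*Proof.* Choose the weights as in Lemma 3.2, at a cost of $O(1)$ queries. Let $V=(-b-1,b+1)^k$, and let $U_0$ be a translate of $(-b-2,b+2)^n$ by a vector in $(-1,1)^n$.

We choose this vector so that none of the polytopes forming $\Sigma$ is contained in a hyperplane $\{z_i=\text{const}\}$ of the dyadic subdivisions of $U_0$. Only countably many values of each coordinate have to be avoided.

All values of $\mathcal G_0(\zeta)-\zeta$ have norm at most $b$. The linear homotopy to the identity therefore gives $\deg(\mathcal G_0,U_0\times V)=1$. By Lemma 2.4, a zero $\zeta$ of $\mathcal G_0$ yields a solution $x(\zeta)$.

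For a dyadic subcube $U$ of side $\ell$, put

$$\Sigma_U=\{z\in\partial U:(z,w)\in\Sigma\text{ for some }w\in\overline V\}.$$

By the choice of $U_0$, this is a union of $O(1)$ convex sets of diameter at most $\ell\sqrt n$ and of dimension at most

$$\min\{n-1,\ N-\rho-1\}=n-q .$$

Thus $\Sigma_U$ is empty if $q=n+1$. Otherwise it has an $h$-net of $O((1+\ell/h)^{n-q})$ points.

Let $2M_2h^s=\epsilon$. The method maintains an open dyadic cube $U$ with $\deg(\mathcal G_0,U\times V)\ne0$, starting from $U_0$. While the side of $U$ exceeds $h/\sqrt n$, it proceeds as follows. For each of the $2^n$ children $U'$ of $U$, it surveys at scale $h$ the points $Pz$, where $z$ runs through an $h$-net of $\Sigma_{U'}$. This covers $P(\Sigma_{U'})$. It then selects a model. If there is a certified point, it returns that point, which is an $\epsilon$-solution by Lemma 2.6(i).

Suppose that there is no certified point. We claim that $\mathcal G_t$ has no zero on $\partial(U'\times V)$, for any child $U'$ and any $t$. Such a zero $\zeta=(z,w)$ would satisfy $|\zeta|\le b$, so $w\notin\partial V$ and $z\in\partial U'$. By Lemma 3.2, $z\in\Sigma_{U'}$. Then $x(\zeta)$ would be covered, and hence certified by Lemma 2.6(iii). This proves the claim. Consequently,

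$$\deg(\mathcal G_0,U'\times V)=\deg(\mathcal G_1,U'\times V).$$

The right side is known to the method. By additivity it is nonzero for some child, and that child replaces $U$.

When the side of $U$ is at most $h/\sqrt n$, the method surveys the projection of its centre. This covers a solution. By Lemma 2.6(ii) there is a certified point, which is returned.

For $q\le n$, the total cost is the sum of $O((1+\ell/h)^{n-q})$ over $O(\log(1/h))$ dyadic lengths $\ell$. This gives the first two bounds. For $q=n+1$, only the initial queries and the last survey are needed. □

The second method uses well-posedness instead of the rank.

**Proposition 3.4.** *An $\epsilon$-solution can be found deterministically with $O(\epsilon^{-(n/s-n/p)})$ queries if $p>s$, with $O(\log(1/\epsilon))$ queries if $p=s$, and with $O(\log\log(1/\epsilon))$ queries if $p<s$.*

*Proof.* Surveying an $h$-net of $X_1$ at scale $h$ produces a point with $R\le2M_2h^s$, by Lemma 2.6. This settles the case $p=\infty$. It also gives, with $O(1)$ queries, a starting point whose residual is below any prescribed constant.

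Let $p<\infty$ and $R(x)\le t$. The ball of radius $\kappa t^{1/p}$ about $x$ contains a solution. Survey at scale $h$ an $h$-net of its intersection with $X_1$. This takes $O((1+t^{1/p}/h)^n)$ queries and produces a point with $R\le2M_2h^s$.

If $p\ge s$, choose $2M_2h^s=t/2$. The step halves $t$ and costs $O(t^{-(n/s-n/p)})$ queries. Summation gives the first two bounds.

If $p<s$, choose $h=t^{1/p}$. The step costs $O(1)$ queries and replaces $t$ by $2M_2t^{s/p}$. For small $t$, this is at most $t^{(1+s/p)/2}$, which gives the last bound. □

We turn to the lower bounds. Until the proof of Theorem 3.1 is complete, $X_1,Y,C,e$ are as in part (ii), and $q\le n$. Put

$$d=n-q+1,\qquad\tau=2^{-s-1},\qquad M_3=(1+4k)/\tau .$$

In the constructions below, the implicit constants depend only on $n,k,s,p$. Call $H:X_1\to\mathbb R^d$ *admissible* if its partial derivatives of orders $0,\dots,s-1$ are bounded and Lipschitz with constants $O(1)$, and

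$$|x_j-H_j(x)|\le1-\tau,\quad\forall x\in X_1,\ j=1,\dots,d. \tag{3.6}$$

**Lemma 3.5.** *To every admissible $H$ there corresponds a problem satisfying Assumption 1(i)–(iii), with uniform constants, such that*

$$\bar X=\{x\in X_1:H(x)=0\},\qquad\|H(x)\|_1\le M_3R(x). \tag{3.7}$$

*The set $S(x)$ and the germs of the data at $x$ are determined by the germ of $H$ at $x$.*

*Proof.* Let $l=\min\{k,\rho\}$. Then $\rho=l+(n-d)$ and $l\le d$. Fix a $\rho$-simplex in $[-1,1]^\rho$ with barycentre $0$ and vertices

$$w_i=(w_i',w_i'')\in\mathbb R^l\times\mathbb R^{n-d},\qquad i=0,\dots,\rho .$$

Writing $\mathbf 1=(1,\dots,1)\in\mathbb R^l$, define the criteria and constraints by

$$F_i(x)=\big(w_i'-2\cdot\mathbf 1,\ H_{l+1}(x),\dots,H_d(x),\ w_i''\big),$$

$$g_j(x,y)=y_j-x_j+H_j(x)\quad(j\le l),\qquad g_j\equiv-1\quad(j>l).$$

Condition (i) is clear. By (3.6), $\hat y=(-1,\dots,-1)$ satisfies (ii) with margin $\tau$. Condition (iii) holds because $W(x)$ is a translate of a fixed $\rho$-simplex.

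If $H(x)=0$, then $x\in S(x)$. The average of the criteria is then $(-2\cdot\mathbf 1,0,0)$, whose scalar product with $y-x$ is nonnegative for $y\in S(x)$. Thus $x\in\bar X$.

For arbitrary $x$, define $y\in S(x)$ by

$$y_j=\begin{cases}x_j-H_j(x),&j\le l,\\-\operatorname{sign}H_j(x),&l<j\le d,\\x_j,&j>d.\end{cases}$$

We estimate $\langle F_i(x),x-y\rangle$ coordinate by coordinate. For $j\le l$, the $j$th entry of $F_i$ lies in $[-3,-1]$, so the contribution is at least $|H_j|-4c_+(x)$. For $l<j\le d$, the contribution is $|H_j|+H_jx_j$. This is at least $\tau|H_j|$, because $H_jx_j<0$ implies $|x_j|\le1-\tau$ by (3.6). Therefore

$$f(x)\ge\tau\|H(x)\|_1-4kc_+(x),$$

and (3.7) follows. □

**Proposition 3.6.** *In the setting of Theorem 3.1(ii), every randomized method needs $\Omega(\log(1/\epsilon))$ queries if $p\ge s$, and $\Omega(\log\log(1/\epsilon))$ queries if $p<s$.*

*Proof.* Put $a=s$ in the first case and $a=1$ in the second. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$, with $|\vartheta'|\le4$. For signs $\omega_1,\dots,\omega_J\in\{-1,1\}$, define

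$$\ell_0=\tfrac12,\qquad m_0=0,\qquad\ell_j=\frac{\ell_{j-1}^{\,s/a}}{32},\qquad m_j=m_{j-1}+2\omega_j\ell_j,$$

and let $I_j=[m_j-\ell_j,m_j+\ell_j]$. The two possible intervals $I_j$ are disjoint and lie in the middle half of $I_{j-1}$. Put

$$\psi(t)=t-\sum_{j=1}^J2\omega_j\ell_j\,\vartheta\Big(\frac{t-m_{j-1}}{\ell_{j-1}}\Big),$$

$$H(x)=\big(|\psi(x_1)|^a\operatorname{sign}\psi(x_1),\ x_2,\dots,x_d\big).$$

The $j$th term of the sum varies only where $\ell_{j-1}/2<|t-m_{j-1}|<\ell_{j-1}$, and these regions are disjoint. Hence $|\psi'-1|\le1/4$. Also, $\psi(m_J)=0$. In the $j$th region,

$$\psi=O(\ell_{j-1}),\qquad\psi^{(i)}=O(\ell_j\ell_{j-1}^{-i})\quad(2\le i\le s).$$

Outside these regions, $\psi$ is locally affine with slope $1$. If $a=1$, the derivatives of $H$ up to order $s$ are bounded because $\ell_j\le\ell_{j-1}^s$. If $a=s$, the same holds almost everywhere by the chain rule, since $\psi^{(i)}=O(\ell_{j-1}^{1-i})$ for $0\le i\le s$ in the $j$th region.

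For $|t|\ge1/2$, we have $\psi(t)=t$. For $|t|\le1/2$, we have $|\psi(t)|\le1/2$ and $|t-\psi(t)|\le1/31$. This gives (3.6), so $H$ is admissible.

Since $|\psi(t)|\ge|t-m_J|/2$, formula (3.7) gives $d_{\bar X}=O(R^{1/a})$. The residual is bounded and $p\ge a$, so the problem belongs to $\mathcal P$.

Choose $J$ maximal with $(\ell_J/2)^a>M_3\epsilon$. Then $J=\Omega(\log(1/\epsilon))$ in the first case and $J=\Omega(\log\log(1/\epsilon))$ in the second. Every $\epsilon$-solution has $x_1\in I_J$.

Let the signs be independent and uniform. We strengthen the query at $x$ so that it reveals $\omega_1,\dots,\omega_j$, where $j$ is the first index with $x_1\notin I_j$. It reveals all signs if there is no such index. These signs determine the germ of $H$ at $x$, and the unrevealed signs remain uniform.

If $i$ signs are known, a query reveals more than $i'$ new ones only if $x_1\in I_{i+i'}$. This has probability at most $2^{-i'}$. Each query therefore reveals at most two new signs in expectation. Count the output as one more query. A correct output reveals all $J$ signs, so a method with $T$ queries satisfies $2(T+1)\ge2J/3$. □

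The polynomial lower bound needs two more lemmas. Let $e_1,\dots,e_d$ be the coordinate vectors. A map

$$\omega:\{0,\dots,\nu\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$$

is called *bounded* if $v+\omega(v)$ always belongs to the grid. It is *direction preserving* if it does not take opposite nonzero values at points with $\|v-v'\|_\infty\le1$. A map with both properties has a zero.

**Lemma 3.7** (Chen and Teng [11]). *For fixed $d\ge2$, a randomized algorithm that finds a zero of every bounded direction preserving map with probability at least $1/2$ needs $\Omega(\nu^{d-1})$ evaluations.*

A zero can be verified by one evaluation, so the particular success probability is immaterial.

**Lemma 3.8.** *Let $Z$ be a union of closed faces, of any dimensions, of the grid $h\mathbb Z^n$. There is a function $\chi_Z:\mathbb R^n\to[0,1]$ with the following properties, where the constants depend only on $n$ and $s$.*

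(i) *$\chi_Z=0$ on $Z$, and $\chi_Z\ge\gamma\min\{1,d_Z/h\}^s$ for some $\gamma>0$.*

(ii) *For $0\le i<s$, its derivatives of order $i$ are $O(h^{-i})$ and are Lipschitz with constant $O(h^{-i-1})$.*

(iii) *Its germ at $x$ is determined by $Z\cap(x+[-4h,4h]^n)$, and equals $1$ if this set is empty.*

*Proof.* By scaling, let $h=1$. Let $\theta_v$, $v\in\mathbb Z^n$, be a smooth partition of unity consisting of translates, with $\theta_v$ supported in $v+(-1,1)^n$. Put $Z_v=Z\cap(v+[-2,2]^n)$.

If $Z_v$ is empty, let $\chi_v=1$. Otherwise let $\delta_v$ be the regularized distance to $Z_v$ [22, Chapter VI, Theorem 2]. It is comparable to $d_{Z_v}$ and smooth off $Z_v$, where its derivatives of order $i$ are $O(d_{Z_v}^{1-i})$. Hence $\delta_v^s$ is of class $C^{s-1,1}$ on $v+[-1,1]^n$, with uniform bounds. Let $\chi_v$ be a small fixed multiple of $\delta_v^s$, so that $\chi_v\le1$ there. The function $\chi_Z=\sum_v\theta_v\chi_v$ has the stated properties. □

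**Proposition 3.9.** *In the setting of Theorem 3.1(ii), let $q<n$ and $p>s$. Then every randomized method needs $\Omega(\epsilon^{-\alpha})$ queries.*

*Proof.* Let $\nu$ be the largest even integer such that $h=1/\nu$ satisfies $h^s>M_3\epsilon$. Write $u=(x_1,\dots,x_d)$ for the first $d$ coordinates of $x$. Note that $d\ge2$.

*Step 1: smoothing a discrete map.* Let $\omega$ be bounded and direction preserving, and identify its domain with $\Lambda=h\mathbb Z^d\cap[-1/2,1/2]^d$. Extend $\omega$ to $h\mathbb Z^d$ by taking its value at the nearest point of $\Lambda$. The extension is still direction preserving.

Let $\theta_v$, $v\in h\mathbb Z^d$, be a rescaled partition of unity as in Lemma 3.8, and put

$$\varphi(u)=\sum_v\theta_v(u)\omega(v),\qquad\beta(t)=\max\{|t|-\tfrac12,0\}^s\operatorname{sign}t,$$

$$H^0_j(u)=\beta(u_j)-h^s\varphi_j(u),\qquad j=1,\dots,d.$$

No cancellation occurs in the sum defining $\varphi$. Thus $\|\varphi(u)\|_1=1$ unless $u$ has $\ell_\infty$-distance less than $h$ from a zero of the extended map. Since $\omega$ is bounded, $u_j\varphi_j(u)\le0$ whenever $|u_j|\ge1/2$. Therefore

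$$\|H^0(u)\|_1=\sum_j|\beta(u_j)|+h^s\|\varphi(u)\|_1. \tag{3.8}$$

Let $Z_0$ be the union of the cubes $v+[-2h,2h]^d$ over the zeros $v\in\Lambda$ of $\omega$. If $u\notin Z_0$ and $\|\varphi(u)\|_1<1$, then $|u_j|\ge1/2+h$ for some $j$. Hence (3.8) gives

$$\|H^0(u)\|_1\ge h^s,\quad\forall u\notin Z_0. \tag{3.9}$$

*Step 2: adding hidden solutions.* Let

$$L=\lfloor h^{s/p-1}\rfloor,\qquad Q_0=[-\tfrac12,\tfrac12]^d\times[-1,1]^{n-d}.$$

Choose $\xi$ uniformly from $h\{0,\dots,L-1\}^n$, and define

$$\Gamma=(\xi+Lh\mathbb Z^n)\cap Q_0,\qquad Z=(Z_0\times\mathbb R^{n-d})\cup\Gamma,\qquad H(x)=\chi_Z(x)H^0(u). \tag{3.10}$$

We check that $H$ is admissible. Wherever $\chi_Z$ is not locally equal to $1$, all $|u_j|$ are at most $1/2+6h$. There the derivatives of $H^0$ of order $i\le s$ are $O(h^{s-i})$, almost everywhere for $i=s$. Lemma 3.8(ii) and the product rule give the required smoothness bounds.

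If $|u_j|\le1/2+6h$, then $|u_j-H_j(x)|\le3/4\le1-\tau$ for small $h$. Otherwise $\chi_Z(x)=1$. Since $t-\beta(t)$ is nondecreasing on $[1/2,1]$, we then have

$$|u_j-H_j(x)|\le1-2^{-s}+h^s\le1-\tau .$$

Thus (3.6) holds.

By (3.9), the zero set of $H$ is $Z\cap X_1$. Let $x\in X_1$ and $\delta=d_Z(x)$, which equals $d_{Z\cap X_1}(x)$. We claim that, for $p<\infty$,

$$\delta=O\big(\|H(x)\|_1^{1/p}\big). \tag{3.11}$$

We may assume $\delta>0$ and distinguish three cases.

- If $\delta\le h$, then $\|H(x)\|_1\ge\gamma\delta^s$, by (3.9) and Lemma 3.8(i).
- If $h<\delta\le2\sqrt n\,h^{s/p}$, then $\|H(x)\|_1\ge\gamma h^s$.
- If $\delta>2\sqrt n\,h^{s/p}$, then $d_{Q_0}(x)\ge\delta/2$, because every point of $Q_0$ is within $\sqrt n\,Lh$ of $\Gamma$. By (3.8), $\|H(x)\|_1\ge\gamma(\delta/(2\sqrt n))^s$.

Since $p>s$ and $H$ is uniformly bounded, each case gives (3.11). By Lemma 3.5, the corresponding problem belongs to $\mathcal P$ for every $\omega$ and $\xi$.

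*Step 3: simulation.* Suppose that a method solves $\mathcal P$ with $T$ queries. Let $H^\circ$ be defined by (3.10) with $\Gamma$ replaced by the empty set. The germ of $H^\circ$ at any point is determined by $O(1)$ values of $\omega$. Run the method with the answers generated by $H^\circ$, stopping it after at most $T$ queries.

This run is independent of $\xi$. For a fixed point $x$, the probability that $\Gamma$ meets $x+[-4h,4h]^n$ is at most $(9/L)^n$. Hence, with probability at least $1-(T+1)(9/L)^n$, the germs of $H$ and $H^\circ$ agree at all queried points and at the output. On that event, the runs on $H$ and $H^\circ$ coincide.

If $(T+1)(9/L)^n>1/6$, then $T+1=\Omega(L^n)$. Otherwise, with probability at least $2/3-1/6=1/2$, the output $x$ satisfies

$$\|H^\circ(x)\|_1\le M_3\epsilon<h^s .$$

By (3.9) and Lemma 3.8(iii), $u$ then lies within $\ell_\infty$-distance $6h$ of a zero of $\omega$ in $\Lambda$. This zero is found with $O(1)$ further evaluations. Lemma 3.7 gives $T+1=\Omega(\nu^{d-1})$.

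Finally, $\nu^{d-1}$ has order $\epsilon^{-(n-q)/s}$, and $L^n$ has order $\epsilon^{-(n/s-n/p)}$. The smaller of the two has order $\epsilon^{-\alpha}$. □

*Proof of Theorem 3.1.* For (i), use the cheaper of the methods in Propositions 3.3 and 3.4. Part (ii) follows from Propositions 3.6 and 3.9. □

**Example 3.10.** (i) Let $n=4$ and $s=1$. A scalar problem without an error bound has cost $\epsilon^{-3}$. Three uniformly affinely independent criteria and $k=0$ reduce the cost to $\epsilon^{-1}$. Two moving constraints restore the cost $\epsilon^{-3}$. For the scalar problem, an error bound of order $2$ gives $\epsilon^{-2}$, whereas one of order $4$ gives no improvement.

(ii) Consider two possibly nonconvex objectives with Lipschitz gradients on a planar convex body. Suppose that the two gradients differ at every Pareto critical point. By Remark 2.3 and Theorem 3.1(i), an $\epsilon$-critical point can be found with $O(\log(1/\epsilon))$ gradient evaluations. The constant depends on $M$ and on the number $\sigma$ in Assumption 1(iii). For a single objective on a square, the deterministic worst-case cost is a positive power of $1/\epsilon$ [23].

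LP well-posedness, as used here, allows many solutions, and the proof of Proposition 3.9 exploits this. The next proposition shows that uniqueness makes a real difference.

**Proposition 3.11.** *Let $Y=\mathbb R$, $C=\mathbb R_+$, $k=\rho=0$, $n\ge2$, and $s<p<\infty$. The problems in $\mathcal P$ that have a unique solution can be solved deterministically with $O(\epsilon^{-(n-1)(1/s-1/p)})$ queries. This exponent is strictly smaller than $\alpha$.*

*Proof.* Take $e=1$. The normal map has the unique zero $\bar z=\bar x-F(\bar x)$. If $R(x)\le t$, then

$$|x-F(x)-\bar z|\le(1+M)\kappa t^{1/p}.$$

One query therefore gives an open cube of side $O(t^{1/p})$ containing $\bar z$. By excision, the degree on this cube is $1$.

Apply the bisection of Proposition 3.3 to this cube, with $\Sigma_{U'}=\partial U'$ and accuracy $t/2$. For small $t$, this costs $O(t^{-(n-1)(1/s-1/p)})$ queries. Summing over dyadic values of $t$ proves the bound. The exponent is smaller than both $(n-1)/s$ and $n/s-n/p$. □

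In [8], the solution may also be subject to a functional constraint that does not restrict the test points $y$. We show that one such constraint removes the whole advantage of the criteria.

Add the requirement $g_0(\bar x)\le0$, where $g_0$ is a real function satisfying the bounds in Assumption 1(i) and is evaluated by each query. Assume that the new solution set is nonempty. In Definition 2.1 and Assumption 1(iv), use this set and the residual $\max\{R,g_0\}$.

**Proposition 3.12.** *Let $p>s$. For every $\rho$ and $k$, the class with this side constraint can be solved deterministically with $O(\epsilon^{-(n/s-n/p)})$ queries. For the spaces and constants in Theorem 3.1(ii), with no restriction on $q$, every randomized method needs $\Omega(\epsilon^{-(n/s-n/p)})$ queries.*

*Proof.* Parts (i) and (ii) of Lemma 2.6, and hence Proposition 3.4, remain valid with $\max\{r,g_0\}$ in place of $r$. This gives the upper bound.

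For the lower bound, take constant criteria forming a $\rho$-simplex with barycentre $0$, and let $g_j\equiv-1$ for $j\ge1$. Then $R\equiv0$. Let $h^s=2\epsilon$, choose $L$ and $\xi$ as in Proposition 3.9, and put

$$\Gamma=(\xi+Lh\mathbb Z^n)\cap X_1,\qquad g_0=h^s\chi_\Gamma .$$

The solution set is $\Gamma$. The error bound follows from $g_0\ge\gamma\min\{h,d_\Gamma\}^s$ and $d_\Gamma\le\sqrt n\,h^{s/p}$ on $X_1$.

Compare the run of a method with its run on $g_0\equiv h^s$. It can succeed only if, in the latter run, a query or the output lies within $\ell_\infty$-distance $4h$ of $\Gamma$. Therefore $(T+1)(9/L)^n\ge2/3$, which proves the claim. □

**Remark 3.13.** The bounds count evaluations of the data only, and their constants may grow very rapidly with $n$ and $k$. We make no claim about arithmetic cost. The lower bounds concern general operators and are not asserted for gradient or monotone criteria.
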